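# The Cost of Using Two Instrument Values When the Treatment Is Mismeasured

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary treatment is endogenous and mismeasured, Ura (2018) bounds the magnitude of the local average treatment effect by the intent-to-treat effect divided by a total variation distance. The bound is sharp for a binary instrument. This paper determines how far it can be improved when the instrument takes $K$ values. Suppose that the instrument is exogenous and excluded, and that monotonicity is assumed only for the pair of values that defines the compliers. For $K=3$, I give the identified set in closed form, and the upper bound shrinks by a factor of at most 2. For $K\ge4$, the largest possible factor is exactly $2^{K-2}-1$, attained by an example in which the effect is point identified. If a share $\delta\le 1/2$ of the population never responds to the instrument, the largest factor over all $K$ is $1/(4\delta)+O(1)$. When monotonicity is assumed along a partial order, I characterize the orders for which the factor is unbounded. Three binary instruments suffice.

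*Keywords:* Local average treatment effect; Misclassification; Multi-valued instrument; Total variation distance; Partial identification

## 1 Introduction

A mismeasured treatment hides the share of compliers, which is the denominator of the local average treatment effect (LATE). Ura (2018) shows that a binary instrument still bounds this share. Let $ITT$ be the intent-to-treat effect. Let $TV$ be the total variation distance between the two instrument groups, computed from the joint distribution of the outcome and the measured treatment. The complier share can be any number in $[TV,1]$. When $ITT>0$, the identified set for the LATE is therefore

$$
\left[\,ITT,\ \frac{ITT}{TV}\,\right]. \tag{1}
$$

Many instruments take more than two values. Ura's conclusion observes that one can select two of them and discard the remaining observations, and it leaves a fuller analysis open. If the treatment is measured correctly, discarding them costs nothing for identification, because the selected pair already identifies its own LATE. I ask what it costs under mismeasurement.

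I keep the pair and its LATE fixed, and I place no restriction on the accuracy of the measurement. I call (1) the *two-value interval*. The *gain* is the ratio of its upper endpoint to the sharp upper bound based on all $K$ instrument values. The first three results assume exogeneity and exclusion for all values, and monotonicity only for the selected pair.

First, for $K=3$, the identified set has a closed form (Theorem 2). The third value can move both endpoints of (1).

Second, the largest possible gain is 2 for $K=3$ and exactly $2^{K-2}-1$ for $K\ge4$ (Theorem 3). This is the main result. With ten instrument values, for example, the two-value interval can be $[1,255]$ while the identified set is $\{1\}$, and no data distribution gives a larger gain. The example has a constant treatment effect.

Third, individuals who never respond to the instrument limit the gain, however large $K$ is (Theorem 4). If their share is at least $\delta\in(0,1/2]$, the largest gain lies between $1/(4\delta)-1/2$ and $1/(4\delta)+3$.

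Last, I impose monotonicity along a partial order and give a necessary and sufficient condition for the gain to be unbounded (Theorem 6). With three binary instruments and a binary outcome, the two-value interval can be $[\varepsilon,1]$ while the identified set is $\{\varepsilon\}$.

The gain has a simple source. To attain the upper endpoint of (1), one must attribute all of the overlap between the two observed distributions to noncompliers. But each individual has only two potential outcomes, and the same two must account for what is observed at every other instrument value. This requirement can reveal that the overlap comes from compliers, some of whom enter an outcome value as others leave it.

Section 1.1 gives examples and Section 1.2 reviews related work. Section 2 sets up the model, Section 3 states the results, Section 4 works through a numerical example, and Section 5 concludes. The Appendix contains the proofs.

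### 1.1 Examples of instruments without a total order

The first example is an encouragement experiment with a control arm and several active arms, such as a letter, a phone call and a subsidy, in which take-up is self-reported. Each active arm plausibly raises take-up relative to the control. There is usually no reason for everyone who responds to the letter to respond to the call.

The second example is random assignment to caseworkers. One caseworker may be known to be uniformly more lenient than another, even though the full set cannot be ranked.

The third example is the return to self-reported schooling with several instruments, such as tuition and distance to college. Each has a known direction, but a cheap distant college and an expensive nearby one are not comparable.

### 1.2 Literature review

The closest work is Ura (2018) and its extension to discrete instruments by Tommasi and Zhang (2024). Acerenza (2024) bounds marginal treatment effects with a discrete instrument. Ban, Kédagni and Acerenza (2026) tighten the LATE bounds under a more restrictive misclassification model. These papers use the monotonicity condition of Imbens and Angrist (1994), which orders all instrument values. In the model studied here, a total order yields no gain for a pair of consecutive values (Section 3.3). The gains below thus cannot be obtained by arranging the values along a line on which the selected pair is consecutive.

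Yanagi (2019), Jiang and Ding (2020), and Calvi, Lewbel and Tommasi (2022) sharpen identification through restrictions on the measurement error or auxiliary variables. Mogstad, Torgovitsky and Walters (2021) and Goff (2024) study partially ordered instruments with a correctly measured treatment.

With finitely many outcomes, the data distributions allowed by my basic model are the channels that can be simulated with one bit of communication and shared randomness. This set is studied in quantum information (Frenkel and Weiner, 2015; Doolittle and Chitambar, 2021). Theorem 1(ii) of Doolittle and Chitambar characterizes it for three inputs, so the compatibility criterion in my Theorem 2 is known, in another form, for finite outcomes. That literature asks whether a simulation exists. I ask how rarely the hidden bit can differ between two given inputs. Couplings with no limit on the number of distinct values behave differently: they can keep all pairwise disagreement probabilities within twice the total variation distances (see Angel and Spinka, 2019).

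The proofs use three standard tools: flow decomposition (Ford and Fulkerson, 1962), Gray codes, and a summed form of Pearl's (1995) instrumental inequality. To my knowledge, the bounds on the complier share and on the gain are new.

## 2 Framework with a multi-valued instrument

The instrument $Z$ takes values in $\mathbf Z=\{0,1,\dots,K-1\}$. The selected pair is $(0,1)$, and $A=\{2,\dots,K-1\}$ collects the other values. Let $T_z^*\in\{0,1\}$ be the true treatment when $Z=z$, and call $D=\{z:T^*_z=1\}$ the individual's *treated set*. Let $X_t=(Y_t,T_t)$ be the outcome and the measured treatment when the true treatment is $t$. Define

$$
X(z)=(Y(z),T(z))=X_{T_z^*}.
$$

The researcher observes $Z$ and $X=(Y,T)=X(Z)$. Their joint distribution is $P$.

**Assumption 1.** (i) $Z$ is independent of $(X_t,D)$ for each $t=0,1$. (ii) $T_1^*\ge T_0^*$ almost surely. (iii) $P(Z=z)>0$ for every $z$, and $E|Y|<\infty$.

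For $K=2$, this is Ura's model. Let $f_z$ be the density of $X$ given $Z=z$ with respect to a dominating measure, which I omit from integrals. By (i), $f_z$ is also the density of $X(z)$. Define

$$
ITT=E[Y\mid Z=1]-E[Y\mid Z=0],\qquad TV=\frac12\int|f_1-f_0|.
$$

The complier share is $c=\Pr(T_0^*<T_1^*)$, and the LATE is $\theta=E[Y_1-Y_0\mid T_0^*<T_1^*]$. Since $X(0)=X(1)$ for noncompliers, $c\ge TV$ and $c\,\theta=ITT$.

Let $C(P)$ be the set of complier shares among all data generating processes that satisfy Assumption 1 and generate $P$. I call $P$ *compatible* if $C(P)$ is nonempty. For compatible $P$ with $TV>0$, the identified set and the gain are

$$
\Theta_I(P)=\left\{\frac{ITT}{c}:c\in C(P)\right\},\qquad \rho(P)=\frac{\inf C(P)}{TV}.
$$

The sharp upper bound on $|\theta|$ is thus Ura's bound $|ITT|/TV$ divided by $\rho(P)$. Every statement about $\rho(P)$ refers to compatible $P$ with $TV>0$, and every example below has $ITT>0$.

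Assuming in addition that nobody is treated at $Z=0$ would not change $C(P)$. Indeed, exchanging the two treatment labels for individuals with $T_0^*=1$ alters neither $X(\cdot)$ nor complier status. The results under Assumption 1 therefore also apply to experiments whose control arm has no access to the treatment.

## 3 Identified set and the largest gain

I begin with one additional instrument value. Write $a_+=\max\{a,0\}$.

**Theorem 2.** *Let $K=3$, and define*

$$
c_L=\max\left\{TV,\ \int\big(|f_1-f_0|-f_2\big)_+\right\},\qquad c_U=\int\min\{f_2,\ f_0+f_1\}.
$$

*A distribution $P$ satisfying Assumption 1(iii) is compatible if and only if $c_L\le c_U$, and then $C(P)=[c_L,c_U]$. If also $TV>0$, then $\Theta_I(P)$ is the closed interval with endpoints $ITT/c_U$ and $ITT/c_L$.*

The third value raises the lower bound on $|\theta|$ when $f_2$ exceeds $f_0+f_1$ on a set of positive measure. It lowers the upper bound when $f_2$ is small where $f_0$ and $f_1$ differ. Since $c_L\le 2\,TV$, the gain is at most 2.

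### 3.1 Instruments with many values

Define

$$
\Gamma_2=1,\qquad \Gamma_3=2,\qquad \Gamma_K=2^{K-2}-1\quad\text{for }K\ge4.
$$

**Theorem 3.** *Maintain Assumption 1.*

*(i) Every $P$ satisfies $\rho(P)\le\Gamma_K$. If $X$ takes at most $n$ values, then also $\rho(P)\le n-1$.*

*(ii) For each integer $m$ with $1\le m\le\Gamma_K$, there is a compatible $P$ under which $X$ takes $m+1$ values, the two-value interval is $[1,m]$, the Wald estimand for the pair $(0,1)$ is $m$, and $\Theta_I(P)=\{1\}$.*

*Hence the largest gain is exactly $\Gamma_K$. It is exactly $\min\{n-1,\Gamma_K\}$ when $X$ is restricted to at most $n\ge2$ values.*

The example has $m$ groups of equal size, all compliers. Treatment moves group $j$ from outcome $j-1$ to outcome $j$. Data from $Z\in\{0,1\}$ cannot distinguish this population from one in which a single group moves from $0$ to $m$. I choose the groups' responses to the other instrument values so that the data rule out any individual effect larger than one. About $\log_2 m$ additional values suffice.

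The conclusion survives small perturbations. On a fixed finite support, $\inf C(P)$ is lower semicontinuous by compactness. All compatible distributions on that support sufficiently near the example therefore have a gain close to $m$.

Large gains do require a poor measurement. If $a_0$ and $a_1$ are the compliers' false positive and false negative rates, then $TV\ge c\,|1-a_0-a_1|$, so $\rho(P)\le1/|1-a_0-a_1|$. The results matter most when $T$ is weakly informative or unavailable. The proofs apply with $X=Y$ in the latter case.

### 3.2 Individuals who never respond to the instrument

In the example of Theorem 3, everyone responds to the instrument. Let $\Gamma(\delta)$ be the supremum of $\rho(P)$ over all $K$ and all $P$ generated by some process that satisfies Assumption 1 and

$$
\Pr(D=\emptyset\ \text{ or }\ D=\mathbf Z)\ge\delta .
$$

This condition describes the true process. The researcher does not impose it in computing the identified set.

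**Theorem 4.** *For $0<\delta\le1/2$,*

$$
\frac1{4\delta}-\frac12\ \le\ \Gamma(\delta)\ \le\ \frac1{4\delta}+3 .
$$

*The lower bound holds with $K=O(\log(1/\delta))$ instrument values.*

For instance, if a quarter of the population would refuse treatment in every arm, no number of arms can reduce Ura's upper bound by more than a factor of four under Assumption 1.

### 3.3 Monotonicity along a partial order

Let $\preceq$ be a known partial order on $\mathbf Z$ with $0\prec1$. The labels $0$ and $1$ still denote the selected pair, which need not be the least and greatest elements.

**Assumption 5.** Assumption 1 holds, and $T_z^*\le T_{z'}^*$ almost surely whenever $z\preceq z'$.

The added condition says that $D$ is an upper set of the order. In this subsection, $C(P)$, $\Theta_I(P)$ and $\rho(P)$ are defined under Assumption 5. The gain depends on whether there are values $u$ and $v$ such that

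$$
u\prec1,\quad u\not\preceq0,\qquad 0\prec v,\quad 1\not\preceq v. \tag{2}
$$

Let $M$ be the number of upper sets that contain $1$ but not $0$. Let $w$ be the largest number of mutually incomparable elements in $\{z: z\not\preceq0,\ 1\not\preceq z\}$.

**Theorem 6.** *Under Assumption 5, $\sup_P\rho(P)=\infty$ if and only if some $u,v$ satisfy (2). More precisely:*

*(i) If $u,v$ satisfy (2), then every $c\in C(P)$ obeys*

$$
c\ \ge\ \int\big(f_0+f_1-2f_u-2f_v\big)_+ . \tag{3}
$$

*For every $\varepsilon\in(0,1)$, there is a compatible $P$ with binary $Y$ whose two-value interval is $[\varepsilon,1]$ and whose identified set is $\{\varepsilon\}$.*

*(ii) If no $u,v$ satisfy (2), then $\Gamma_{w+2}\le\sup_P\rho(P)\le M$.*

For consecutive values of a total order, (2) fails and $M=1$, so there is no gain. Under a partial order, (2) can hold even though no value lies between $0$ and $1$.

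**Corollary 7.** *Consider $d\ge2$ binary instruments that satisfy Assumption 5 with the coordinatewise order on $\{0,1\}^d$. Let the selected pair be $(0,s)$ and $(1,s)$, where $s\in\{0,1\}^{d-1}$.*

*(i) If $d=2$, the largest gain is 2.*

*(ii) If $s$ contains both a zero and a one, the gain is unbounded.*

*(iii) If $s$ is all zeros or all ones, the gain is bounded for each $d$, and as $d\to\infty$,*

$$
\log_2\sup_P\rho(P)=(1+o(1))\binom{d-1}{\lfloor (d-1)/2\rfloor}.
$$

## 4 Numerical example

Let $Y$ and $T$ be binary and let $K=4$. The table gives the conditional distributions of $(Y,T)$.

| | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $Z=0$ | 1/3 | 1/3 | 1/3 | 0 |
| $Z=1$ | 0 | 1/3 | 1/3 | 1/3 |
| $Z=2$ | 0 | 2/3 | 0 | 1/3 |
| $Z=3$ | 0 | 1/3 | 2/3 | 0 |

Here $ITT=TV=1/3$ and the Wald estimand is 1. The first two rows satisfy the inequalities of Balke and Pearl (1997), so they give no sign of measurement error. Under Assumption 1, the identified sets are as follows.

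| Instrument values used | Identified set |
|---|---|
| $0,1$ | $[1/3,\ 1]$ |
| $0,1,2$ | $[1/3,\ 1]$ |
| $0,1,3$ | $[1/3,\ 1/2]$ |
| $0,1,2,3$ | $\{1/3\}$ |

The middle rows follow from Theorem 2. For the last row, label the four columns $0,1,2,3$. The distribution is then the one in the proof of Theorem 3(ii) with $m=3$, so $C(P)=\{1\}$. The value $Z=2$ adds nothing when used alone, but together with $Z=3$ it delivers point identification.

## 5 Conclusion

With a mismeasured treatment, observations at other instrument values carry information about the LATE of a given pair. Under Assumption 1 and with $K\ge4$, they can reduce the total variation upper bound by a factor of $2^{K-2}-1$ and by no more. Under a partial order, condition (2) decides whether there is any such limit.

These results concern identification, and I have not developed inference for the new bounds. Two constants also remain undetermined: the additive term in Theorem 4 and the exact gain in Theorem 6(ii).

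## Appendix: Proofs

A *population* is a distribution of $(X_0,X_1,D)$. Because $X(z)$ has density $f_z$, redrawing $Z$ independently of the population leaves $P$ and $c$ unchanged. It is therefore enough to work with populations.

For probability distributions $\xi$ and $\xi'$, the *group* $[\xi,D,\xi']$ is a unit mass of individuals with treated set $D$, $X_0\sim\xi$ and $X_1\sim\xi'$, drawn independently. It *shows* $\xi'$ at $z\in D$ and $\xi$ at $z\notin D$. Two weighted sums of groups are *equivalent* if they show the same measure at every $z$. Replacing part of a population by an equivalent sum preserves $P$.

For $S\subset A$, I abbreviate $1S=\{1\}\cup S$, $\ 01S=\{0,1\}\cup S$ and $S^c=A\setminus S$.

### Proof of Theorem 2

I first show that $c\in C(P)$ if and only if there are nonnegative functions $p,q,r$ with

$$
p+q\le f_0,\quad p+r\le f_1,\quad q+r\le f_2,\quad \int(q+r)=c,\quad\int p=1-c. \tag{4}
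$$

For necessity, let $p$ be the subdensity of $X(0)=X(1)$ among noncompliers. Let $q$ be that of $X(0)=X(2)$ on the event $D=\{1\}$, and $r$ that of $X(1)=X(2)$ on the event $D=\{1,2\}$.

For sufficiency, use the following three subpopulations.

| Treated set | Subdensity of $X_0$ | Subdensity of $X_1$ |
|---|---|---|
| $\{2\}$ | $p$ | $f_2-q-r$ |
| $\{1\}$ | $q$ | $f_1-p-r$ |
| $\{1,2\}$ | $f_0-p-q$ | $r$ |

The two entries in each row have equal mass. Together the rows show $f_z$ at each $z$, and their complier share is $c$.

Now put $s=q+r$. It must satisfy $0\le s\le\bar s:=\min\{f_2,f_0+f_1\}$, so $c\le c_U$. Let $g=\min\{|f_1-f_0|,f_2\}$, and note that $g\le\bar s$. Given such an $s$ and $p\ge0$, a split $s=q+r$ satisfying the three inequalities in (4) exists exactly when

$$
p\le\min\left\{f_0,f_1,\frac{f_0+f_1-s}2\right\}=\min\{f_0,f_1\}-\frac12(s-g)_+ .
$$

The equality uses $s\le f_2$. Since $\int\min\{f_0,f_1\}=1-TV$, a suitable $p$ with $\int p=1-c$ exists exactly when $\int(s-g)_+\le2(c-TV)$.

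For $0\le c\le c_U$, the minimum of $\int(s-g)_+$ subject to $0\le s\le \bar s$ and $\int s=c$ is $(c-\int g)_+$. It is attained by a multiple of $g$ if $c\le\int g$, and by a convex combination of $g$ and $\bar s$ otherwise. Thus $c\in C(P)$ if and only if

$$
c\le c_U,\qquad c\ge TV,\qquad c\ge2\,TV-\int g .
$$

Finally, $2\,TV-\int g=\int(|f_1-f_0|-f_2)_+$. ∎

### Two lemmas

A *path* of length $m$ is a sum

$$
\Pi=\sum_{j=1}^m[\xi_{j-1},1S_j,\xi_j]
$$

in which $S_1,\dots,S_m$ are distinct subsets of $A$. With weight $\omega$, it contributes $m\omega$ to the complier share.

**Lemma 8.** *Suppose a population satisfies Assumption 1 and generates $P$ with $TV>0$. Then $P$ is generated by a population that retains the original noncompliers and whose compliers form finitely many paths with weights summing to $TV$. If the original population satisfies Assumption 5 and no $u,v$ satisfy (2), the new one can be chosen to satisfy Assumption 5.*

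*Proof.* Let $\mathcal D$ be the collection of treated sets that have positive probability among compliers. For $D\in\mathcal D$, let $a_D$ and $b_D$ be the subdensities of $X_1$ and $X_0$ among individuals with treated set $D$. Then $\int a_D=\int b_D$ and $\sum_D(a_D-b_D)=f_1-f_0$.

Add a symbol $*$, with $a_*=(f_0-f_1)_+$ and $b_*=(f_1-f_0)_+$. Both integrate to $TV$. With indices $i,k$ ranging over $\mathcal D\cup\{*\}$, define

$$
h=\sum_i a_i=\sum_k b_k,\qquad e_{ik}=\frac{a_ib_k}{h},
$$

where $e_{ik}=0$ if $h=0$. Then $\sum_ke_{ik}=a_i$, $\ \sum_ie_{ik}=b_k$ and $e_{**}=0$.

Regard $\int e_{ik}$ as a flow from vertex $i$ to vertex $k$. Inflow equals outflow at every vertex, so the flow is a finite weighted sum of simple directed cycles, possibly including loops. The cycles through $*$ have total weight $TV$.

For an edge with positive flow, let $\xi_{ik}$ be the distribution with density $e_{ik}/\int e_{ik}$. Take a cycle of weight $\omega$. For each vertex $D\ne*$ on it, with predecessor $i$ and successor $k$, form the group $[\xi_{iD},D,\xi_{Dk}]$ with weight $\omega$. Summed over all cycles, the groups with treated set $D$ have subdensities $b_D$ for $X_0$ and $a_D$ for $X_1$. They can therefore replace the compliers.

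Each cycle through $*$ yields a path. The groups from any other cycle together show the same measure when all are treated as when none is. Removing $1$ from all their treated sets therefore preserves $P$ and makes them noncompliers. Adding $0$ to all their treated sets does the same.

For the last claim, failure of (2) leaves two cases. If every $z\prec1$ satisfies $z\preceq0$, then $1$ is minimal in each $D\in\mathcal D$, so $D\setminus\{1\}$ is an upper set. If every $z\succ0$ satisfies $z\succeq1$, then $D\cup\{0\}$ is an upper set. ∎

**Lemma 9.** *Let $\Pi$ be a path of length $m\ge2$. Each of the following holds with a sum of groups that satisfy $T_1^*\ge T_0^*$.*

*(i) If $S_j\subset S_{j+1}$ for some $j$, then $\Pi$ is equivalent to a sum with complier mass $m-1$.*

*(ii) If $S_1=A$ and $S_m=\emptyset$, then $\Pi$ is equivalent to a sum with complier mass 2.*

*(iii) For any distribution $\eta$, $\ \Pi+[\eta,\emptyset,\eta]$ is equivalent to a sum with complier mass 3.*

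*Proof.* (i) For $S\subset S'$, compare

$$
[\xi,1S,\xi']+[\xi',1S',\xi'']\qquad\text{and}\qquad[\xi,1S,\xi'']+[\xi',S'\setminus S,\xi''].
$$

Both show $\xi'+\xi''$ on $1S$, $\ \xi+\xi''$ on $S'\setminus S$, and $\xi+\xi'$ elsewhere. The second contains only one group of compliers.

For (ii) and (iii), define

$$
B=[\xi_0,1S_1,\xi_1]+[\xi_{m-1},1S_m,\xi_m],\qquad
I=\sum_{j=2}^{m-1}\big([\xi_{j-1},S_j,\xi_j]+[\xi_{j-1},01S_j,\xi_j]\big).
$$

The sum $I$ contains no compliers. At $z\in A$, it shows twice what the interior groups of $\Pi$ show. At $z=0$ and $z=1$, it shows $2\sum_{j=1}^{m-1}\xi_j-\xi_1-\xi_{m-1}$. Consequently $\frac12(B+I+F)$ is equivalent to $\Pi$ whenever $F$ shows

$$
\xi_0+\xi_1\ \text{ at }0,\qquad \xi_{m-1}+\xi_m\ \text{ at }1,\qquad\text{the same measure as }B\text{ at each }z\in A. \tag{5}
$$

(ii) Here $B$ shows $\xi_1+\xi_{m-1}$ on $A$, so $F=[\xi_0,1A,\xi_{m-1}]+[\xi_1,\{1\},\xi_m]$ satisfies (5). The complier mass is $\frac12(2+2)=2$.

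(iii) Take

$$
F=[\xi_0,1S_1,\eta]+[\xi_1,1S_1^c,\eta]+[\eta,1S_m,\xi_m]+[\eta,1S_m^c,\xi_{m-1}].
$$

At every $z$, it shows the measure in (5) plus $2\eta$. Hence $\frac12(B+I+F)$ is equivalent to $\Pi+[\eta,\emptyset,\eta]$. The complier mass is $\frac12(2+4)=3$. ∎

### Proof of Theorem 3(i)

Apply Lemma 8. Every path has length at most $2^{K-2}$, which proves $\rho(P)\le\Gamma_K$ for $K\le3$.

Let $K\ge4$, and consider a path of length $m=2^{K-2}\ge4$. Every subset of $A$ occurs in it. If $A$ is not first, or $\emptyset$ is not last, Lemma 9(i) applies. Otherwise Lemma 9(ii) applies. In either case, the path can be replaced by a sum with complier mass at most $m-1$. The resulting population has $c\le(2^{K-2}-1)\,TV$.

Suppose now that $X$ takes at most $n$ values. In any population generating $P$, regard the mass of compliers with $(X_0,X_1)=(x,x')$ as a flow from $x$ to $x'$. The net inflow at $x$ is $f_1(x)-f_0(x)$. The flow decomposes into cycles and simple routes from vertices with net outflow to vertices with net inflow. The routes have total weight $TV$ and at most $n-1$ edges each. Removing $1$ from the treated sets of the individuals on cycles preserves $P$ and leaves $c\le(n-1)\,TV$. ∎

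### Proof of Theorem 3(ii)

Take $m$ groups of mass $1/m$. Group $j$ has $Y_0=j-1$, $Y_1=j$ and treated set $1S_j$, with $S_j$ specified below. Let $T_t=\mathbf 1\{Y_t>m/2\}$, so that $X$ can be identified with $Y$.

Then $f_0$ is uniform on $\{0,\dots,m-1\}$ and $f_1$ is uniform on $\{1,\dots,m\}$. Hence $ITT=1$, $TV=1/m$, and the Wald estimand is $m$. It remains to choose the sets $S_j$ so that $C(P)=\{1\}$.

For $m=1$, any choice works. For $K=3$ and $m=2$, take $S_1=\{2\}$ and $S_2=\emptyset$. Then $f_2$ is a point mass at 1, and Theorem 2 gives $c_L=1$.

**Construction for $K\ge4$.** List the $2^{K-3}$ subsets of $A$ that contain the element 2 as $G_1,G_2,\dots$, with $G_1=A$ and with consecutive sets differing in exactly one element. Such a list is a Gray code. Define

$$
S_{2i-1}=G_i\quad(i\ge1),\qquad S_{2i-2}=G_i^c\quad(i\ge2).
$$

This gives $2^{K-2}-1$ sets, of which I use the first $m$.

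Outcome $j$ is a potential outcome of $d_j$ groups, where $d_0=d_m=1$ and $d_j=2$ otherwise. Define

$$
H_j=\{z:f_z(j)=d_j/m\},\qquad O_j=\{z:f_z(j)=0\}.
$$

Within $A$, group $j$ shows outcome $j$ on $S_j$, and group $j+1$ shows it on $S_{j+1}^c$. Therefore

$$
\begin{aligned}
j=2k-2:&\qquad H_j\cap A=G_k^c, & O_j\cap A&=G_k,\\
j=2i-1:&\qquad H_j\cap A=G_i\cap G_{i+1}, & O_j\cap A&=(G_i\cup G_{i+1})^c,
\end{aligned} \tag{6}
$$

where $G_{i+1}$ is read as $G_i$ if $2i-1=m$. Every $H_j$ is nonempty, because $0\in H_0$, $\ 2\in H_j$ for odd $j$, and $G_k\ne A$ for $k\ge2$.

**Restrictions on any population generating $P$.** Let $R=\{Y(z):z\in\mathbf Z\}$ be the set of outcomes that an individual can show. It has at most two elements. Choosing $z\in H_j$ gives $\Pr(j\in R)\ge\Pr(Y(z)=j)=d_j/m$. Hence

$$
2\ \ge\ E|R|=\sum_{j=0}^m\Pr(j\in R)\ \ge\ \sum_{j=0}^m \frac{d_j}m=2 .
$$

Equality holds term by term. Thus, almost surely, $j\in R$ implies $Y(z)=j$ for every $z\in H_j$.

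Suppose that $R=\{j,j'\}$, with $j\ne j'$, has positive probability. An individual cannot show two outcomes at once, so $H_j\cap H_{j'}=\emptyset$. The individual shows one of the two at every $z$, so $O_j\cap O_{j'}=\emptyset$.

By (6), the element 2 belongs to $H_j$ for all odd $j$ and to $O_j$ for all even $j$. The two outcomes therefore have opposite parity, say $j=2k-2$ and $j'=2i-1$. The two empty intersections give

$$
G_i\cap G_{i+1}\ \subset\ G_k\ \subset\ G_i\cup G_{i+1}.
$$

Since $G_i$ and $G_{i+1}$ differ in at most one element, $G_k$ equals one of them. Hence $k\in\{i,i+1\}$ and $|j-j'|=1$.

It follows that $Y(1)-Y(0)\le1$ almost surely. Its mean is $ITT=1$, so $Y(1)-Y(0)=1$ almost surely. Every individual is therefore a complier. ∎

### Proof of Theorem 4

**Upper bound.** The individuals with $D\in\{\emptyset,\mathbf Z\}$ are equivalent to a group $[\eta,\emptyset,\eta]$ with weight at least $\delta$. Apply Lemma 8, and let $\lambda=\min\{1,\delta/TV\}$.

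From each path of weight $\omega$ and length at least 2, separate the weight $\lambda\omega$. Combine it with the same weight of $[\eta,\emptyset,\eta]$ and apply Lemma 9(iii). This uses at most $\lambda\,TV\le\delta$ of that group. A fraction $\lambda$ of every path, including those of length one, now has complier mass at most 3 per unit weight. The remaining fractions have total mass at most $1-\lambda$. Hence $c\le3\lambda\,TV+1-\lambda$, and

$$
\rho(P)\le3\lambda+\frac{1-\lambda}{TV}=3\lambda+\frac{\lambda(1-\lambda)}\delta\le3+\frac1{4\delta}.
$$

**Lower bound.** Put $r=(1-\delta)/\delta\ge1$, and choose an integer $m\ge1$ with $|m-r/2|\le1/2$. Take $m$ groups of mass $\omega=(1-\delta)/m$, where group $j$ has $Y_0=j-1$, $Y_1=j$ and treated set $1S_j$. Add a mass $\delta$ with $D=\emptyset$ and outcome $-1$. Let the measured treatment be any function of the outcome. Then $TV=\omega$ and $ITT=1-\delta$.

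Choose the sets $S_j$ independently and uniformly among the subsets of $A$. Fix $i,k\in\{0,\dots,m\}$ with $k\ge i+2$. The event $f_z(i)=f_z(k)=0$ prescribes the treatment at $z$ of at most four distinct groups. It has probability at least $1/16$, independently across $z\in A$. If $|A|=\lceil32\log(m+1)\rceil$, then $\binom{m+1}2e^{-|A|/16}<1$. Some choice of the sets therefore provides such a $z$ for every such pair $(i,k)$. Fix that choice.

In any population generating $P$, the event $\{Y(0),Y(1)\}=\{i,k\}$ has probability zero for these pairs, because such an individual shows $i$ or $k$ at every $z$. For $j=1,\dots,m$, it follows that

$$
\begin{aligned}
\omega&=\Pr(Y(1)\ge j)-\Pr(Y(0)\ge j)\\
&\le\Pr(Y(0)<j\le Y(1))\\
&\le\Pr(Y(0)=j-1,\ Y(1)=j)+\Pr(Y(0)=-1).
\end{aligned}
$$

The last term equals $\delta$. Summing over $j$ gives $c\ge m(\omega-\delta)$. Therefore

$$
\rho(P)\ge m\left(1-\frac mr\right)=\frac r4-\frac{(m-r/2)^2}{r}\ge\frac{r-1}4=\frac1{4\delta}-\frac12 .\qquad∎
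$$

### Proof of Theorem 6

(i) For any measurable set $W$, I claim that

$$
\mathbf 1\{X(0)\in W\}+\mathbf 1\{X(1)\in W\}\le\mathbf 1\{T_0^*<T_1^*\}+2\cdot\mathbf 1\{X(u)\in W\}+2\cdot\mathbf 1\{X(v)\in W\}.
$$

If $T_0^*=1$, then $X(0)=X(1)=X(v)$. If $T_1^*=0$, then $X(0)=X(1)=X(u)$. For a complier, $X(u)$ equals $X(0)$ or $X(1)$, so the left side can equal 2 only if $X(u)\in W$. The claim holds in each case. Taking expectations with $W=\{f_0+f_1>2f_u+2f_v\}$ proves (3).

For the example, let $T_t=Y_t$ and use two groups.

- The first has mass $(1+\varepsilon)/2$, $(Y_0,Y_1)=(0,1)$, and treated set $\{z:z\succeq u\text{ or }z\succeq v\}$.
- The second has mass $(1-\varepsilon)/2$, $(Y_0,Y_1)=(1,0)$, and treated set $\{z:z\succeq1\}$.

By (2), both groups are untreated at $0$ and treated at $1$, so $ITT=TV=\varepsilon$. At $u$ and $v$, only the first group is treated, so $Y=1$ with probability one. The outcome $Y=0$ thus contributes $(1+\varepsilon)/2+(1-\varepsilon)/2=1$ to the right side of (3). Hence $C(P)=\{1\}$.

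(ii) By Lemma 8, the compliers can be arranged in paths whose treated sets are distinct upper sets. Each path has length at most $M$, so $\rho(P)\le M$.

For the lower bound, let $A'$ consist of $w$ mutually incomparable elements of $\{z:z\not\preceq0,\ 1\not\preceq z\}$. Build the example of Theorem 3(ii) on $\{0,1\}\cup A'$ with $m=\Gamma_{w+2}$. Replace each treated set by its upward closure in $\mathbf Z$. This adds no element of $\{0,1\}\cup A'$, and the resulting population satisfies Assumption 5. The distributions at $\{0,1\}\cup A'$ are unchanged, and they alone force $c=1$. ∎

### Proof of Corollary 7

A value $u$ as in (2) has the form $(1,s')$ with $s'\prec s$. A value $v$ has the form $(0,s'')$ with $s''\succ s$. Both exist exactly when $s$ contains a zero and a one. This proves (ii).

If $s$ is all zeros, an upper set containing $(1,s)$ contains the whole face $\{z_1=1\}$ and is determined by its intersection with the other face. If $s$ is all ones, an upper set omitting $(0,s)$ omits the whole face $\{z_1=0\}$ and is again determined by the other face. In both cases, $M+1$ is the number of upper sets of $\{0,1\}^{d-1}$. A middle layer of that face gives $w\ge\binom{d-1}{\lfloor(d-1)/2\rfloor}$.

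For $d=2$, this gives $w=1$ and $M=2$, proving (i). Kleitman (1969) shows that the number of upper sets of $\{0,1\}^n$ is $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$. Together with Theorem 6(ii), this proves (iii). ∎

## References

Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. *Oxford Bulletin of Economics and Statistics*. arXiv:2110.06285.

Angel, O., and Y. Spinka (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Ban, K., D. Kédagni, and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.

Calvi, R., A. Lewbel, and D. Tommasi (2022). LATE with missing or mismeasured treatment. *Journal of Business & Economic Statistics* 40.

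Doolittle, B., and E. Chitambar (2021). Certifying the classical simulation cost of a quantum channel. arXiv:2102.12543.

Ford, L. R., and D. R. Fulkerson (1962). *Flows in Networks*. Princeton University Press.

Frenkel, P. E., and M. Weiner (2015). Classical information storage in an $n$-level quantum system. *Communications in Mathematical Physics* 340.

Goff, L. (2024). A vector monotonicity assumption for multiple instruments. *Journal of Econometrics*. arXiv:2009.00553.

Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Jiang, Z., and P. Ding (2020). Measurement errors in the binary instrumental variable model. *Biometrika* 107.

Kleitman, D. (1969). On Dedekind's problem: The number of monotone Boolean functions. *Proceedings of the American Mathematical Society* 21.

Mogstad, M., A. Torgovitsky, and C. R. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111.

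Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*.

Tommasi, D., and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238, 105556.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9. arXiv:1511.04162.

Yanagi, T. (2019). Inference on local average treatment effects for misclassified treatment. *Econometric Reviews* 38.
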